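# The Wasserstein Cost of Contamination: A Dimension-Free Formula and the Attenuation of Fréchet Audio Distance

Claude

*Autonomous unpublished manuscript*

## Abstract

Fréchet Audio Distance (FAD) can react much less than optimal transport (OT) to a small fraction of artifacts. Jeong (2026) bounded this attenuation from one side, for a Gaussian reference and one sufficiently distant outlier. We determine the OT response itself. For every log-concave reference, every contaminating distribution and every contamination rate, the squared 2-Wasserstein distance lies between $1/9$ and $45$ times an integral of partial transport costs. For a Gaussian reference and a point outlier, this gives a formula in the covariance spectrum that holds at every amplitude, and hence the exact order of FAD's attenuation. Effective rank does not determine that order. We also prove two-sided finite-sample bounds, and replace the earlier success probability of $1/2$ by one that tends to $1$ exponentially in the sample size.

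## 1 Introduction

A generative audio model that fails on a fraction $\varepsilon$ of its outputs replaces the reference embedding distribution $\mu$ by a mixture $\nu=(1-\varepsilon)\mu+\varepsilon\kappa$, where $\kappa$ describes the artifacts. FAD [12] sees this change only through means and covariances. To know how much it misses, one must know the size of $W_2^2(\mu,\nu)$.

Jeong [10, Theorem 1] treats $\mu=\mathcal N(0,\Sigma)$, with trace $T$ and leading eigenpair $(\sigma_1^2,\mathbf v_1)$, and a point mass $\kappa$ at $L\mathbf v_1$, where $L=c_0\sigma_1$. For empirical measures $P_n,Q_n$ of large samples from $\mu,\nu$, that theorem gives
$$\mathrm{FAD}(\mu,\nu)\le\varepsilon^2\big((2+c_0^2)L^2+T/2\big),\qquad \mathbb P\big(W_2^2(P_n,Q_n)\ge\varepsilon T/4\big)\ge1/2. \tag{1}$$
Its proof takes $c_0$ large in terms of $\varepsilon$ and the effective rank $r_{\rm eff}=T/\sigma_1^2$. Both bounds are one-sided, and multi-mode or correlated artifacts are left open.

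This paper makes three contributions. *(i)* We determine $W_2^2(\mu,\nu)$ up to absolute constants for all log-concave $\mu$, all $\kappa$ and all $\varepsilon$ (Theorem 1). *(ii)* For Gaussian references we derive spectral formulas, a bound for multi-mode artifacts, and the order of the FAD-to-OT ratio (Theorem 2 and Corollary 1). *(iii)* We separate the empirical OT score into a contamination term and a sampling floor, with exponential deviation bounds (Theorem 3).

## 2 Related work

FAD is at most $W_2^2$ by Gelbrich's inequality [7], and [10] quantifies the gap under rank-1 contamination. On the transport side, the closest work is that of Wolansky [18]. For compactly supported measures satisfying a $d$-dimensional connectivity condition, and perturbations of mass $\varepsilon$ inside the support, he bounds $W_2^2$ above by multiples of $\varepsilon^2$, $\varepsilon^2\log(1/\varepsilon)$ and $\varepsilon^{1+2/d}$ for $d<2$, $d=2$ and $d>2$. His constants depend on the reference, and the bounds are worst-case over the perturbation. Loeper [13] and Peyre [15] compare $W_2$ with the $\dot H^{-1}$ norm. That comparison is two-sided under density bounds, but the norm is infinite for a point outlier when $d\ge2$. Theorem 1 is two-sided for each individual $\kappa$, singular or not, with constants independent of $\mu$ and $d$.

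Our tools come from several sources. The costs we integrate are those of optimal partial transport [3, 6], also studied as trimmed distances [1] and density-constrained projections [5]. Writing an energy as a sum over scales is in the spirit of Wolff's inequality [9]. The obstacle problem we use is that of partial balayage [8, 11]. The Jacobian computation in Lemma 1 is the Alexandrov–Bakelman–Pucci (ABP) argument in the form of [2, 17], and its use here was suggested by the propagation of Laplacian bounds under the Hopf–Lax semigroup [14]. To our knowledge, the resulting two-sided comparison is new.

## 3 Contamination as a multiscale transport problem

All distributions are on $\mathbb R^d$ and have finite second moments. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants unless stated otherwise. Throughout, $\nu=(1-\varepsilon)\mu+\varepsilon\kappa$.

### 3.1 The trimming profile

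For $0<u\le1$, let $D(u)$ be the cost of reaching $\kappa$ from the most favourable $u$-fraction of $\mu$:
$$D(u)=D_\kappa(u):=\min\{W_2^2(\rho,\kappa):\ \rho\text{ a probability measure},\ u\rho\le\mu\}.$$
The minimum exists by weak compactness and lower semicontinuity. The profile $D$ is nondecreasing, and $D(1)=W_2^2(\mu,\kappa)$. Every coupling of $\mu$ and $\nu$ must supply the mass $\varepsilon\kappa$, and one coupling leaves $(1-\varepsilon)\mu$ in place. Hence
$$\varepsilon D(\varepsilon)\le W_2^2(\mu,\nu)\le\varepsilon D(1). \tag{2}$$
Either side can be wrong by an unbounded factor. The correct quantity uses all intermediate scales:
$$\Psi(\varepsilon):=\varepsilon^2\Big(D(1)+\int_\varepsilon^1\frac{D(u)}{u^2}\,du\Big)\ \ge\ \max\{\varepsilon D(\varepsilon),\,\varepsilon^2D(1)\}. \tag{3}$$

**Theorem 1** (The cost of contamination; proof in Appendix A.3). *Let $\mu$ be log-concave on $\mathbb R^d$. For every $\kappa$ and every $\varepsilon\in(0,1)$,*
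$$\tfrac19\,\Psi(\varepsilon)\ \le\ W_2^2\big(\mu,(1-\varepsilon)\mu+\varepsilon\kappa\big)\ \le\ 45\,\Psi(\varepsilon).$$

For $\kappa=\delta_o$, the value $D(u)$ is the mean of $\|x-o\|^2$ over the $u$-fraction of $\mu$ nearest to $o$. The order of the transport cost is then determined by the law of one scalar.

### 3.2 Gaussian references: spectrum and attenuation

Let $\mu=\mathcal N(0,\Sigma)$ have eigenpairs $(\sigma_i^2,\mathbf v_i)$ with $\sigma_1\ge\dots\ge\sigma_d>0$. For $o=\sum_io_i\mathbf v_i$ and $\lambda>0$, put
$$R(\lambda)=\sum_i\Big[\frac{\lambda\sigma_i^2}{\lambda+\sigma_i^2}+\frac{\lambda^2o_i^2}{(\lambda+\sigma_i^2)^2}\Big],$$
$$K(\lambda)=\frac12\sum_i\Big[\log\Big(1+\frac{\sigma_i^2}\lambda\Big)-\frac{\sigma_i^2}{\lambda+\sigma_i^2}+\frac{\sigma_i^2o_i^2}{(\lambda+\sigma_i^2)^2}\Big].$$
The function $R$ increases from $0$ to $T+\|o\|^2$, and $K$ decreases from $\infty$ to $0$.

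**Theorem 2** (Spectral form; proof in Appendix A.4). *Let $\mu=\mathcal N(0,\Sigma)$ and $0<\varepsilon\le1/2$.*

*(i) For $\kappa=\delta_o$ with any $o\in\mathbb R^d$,*
$$W_2^2(\mu,\nu)\asymp\varepsilon\int_0^\infty\min\{1,\varepsilon e^{K(\lambda)}\}\,R'(\lambda)\,d\lambda. \tag{4}$$

*(ii) Let $\kappa$ be supported on a union of $M$ affine subspaces of dimension at most $k$, and set $\ell=k+\lceil2\log_2(M/\varepsilon)\rceil$. Then*
$$W_2^2(\mu,\nu)\ge(\log2)\,\varepsilon\sum_{i>\ell}\sigma_i^2.$$
*In particular, $W_2^2(\mu,\nu)\ge\varepsilon T/3$ if $r_{\rm eff}\ge2\ell$, wherever the subspaces lie.*

*(iii) For every $\kappa$,*
$$0\le W_2(\mu,\kappa)-\varepsilon^{-1/2}W_2(\mu,\nu)\le\sigma_1\sqrt{2\log(1/\varepsilon)}.$$

Recall that $\mathrm{FAD}(\mu,\nu)$ is $W_2^2$ between the Gaussians with the means and covariances of $\mu$ and $\nu$.

**Corollary 1** (Order of the attenuation; proof in Appendix A.4). *Let $\mu=\mathcal N(0,\Sigma)$, $0<\varepsilon\le1/2$ and $\kappa=\delta_{c_0\sigma_1\mathbf v_1}$ with any $c_0\ge0$. Then*
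$$\mathrm{FAD}(\mu,\nu)\asymp\varepsilon^2\sigma_1^2\Big(r_{\rm eff}+\frac{c_0^4}{1+\varepsilon c_0^2}\Big), \tag{5}$$
*so (4) and (5) give the order of the ratio for all parameters. In particular,*
$$\frac{\mathrm{FAD}(\mu,\nu)}{W_2^2(\mu,\nu)}\ \gtrsim\ \varepsilon\,\frac{r_{\rm eff}+c_0^4/(1+\varepsilon c_0^2)}{r_{\rm eff}+c_0^2}\ \ge\ \frac\varepsilon2,$$
*and the first relation is $\asymp$ when $r_{\rm eff}+c_0^2\ge8\log(1/\varepsilon)$. For fixed $\varepsilon$ and $c_0$, the ratio tends to $(1-\sqrt{1-\varepsilon})^2/\varepsilon$ as $r_{\rm eff}\to\infty$.*

### 3.3 Finite samples

We use the sampling scheme from the proof in [10], but allow arbitrary artifacts. Let $P_n$ be the empirical measure of $n$ independent draws from $\mu$. Let $Q_n$ be that of $n-m$ further independent draws together with $m$ fixed points, where $1\le m\le n/2$. Set $\varepsilon=m/n$, and let $\kappa$ be the empirical measure of the fixed points. Write
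$$W=W_2(\mu,\nu),\qquad \overline W_n^{\,2}=\mathbb E\,W_2^2(P_n,Q_n),\qquad \omega_n^2=\mathbb E\,W_2^2(P_n,\mu).$$

**Theorem 3** (Contamination and sampling floor; proof in Appendix A.5).

*(i) For every $\mu$, we have $(W+\omega_n)/3\le\overline W_n\le W+6\omega_n$. For log-concave $\mu$, therefore, $\overline W_n^{\,2}\asymp\Psi(\varepsilon)+\omega_n^2$.*

*(ii) For $\mu=\mathcal N(0,\Sigma)$ and $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$|W_2(P_n,Q_n)-\overline W_n|\le4\sigma_1\sqrt{\log(2/\delta)/n}.$$
*In the setting of Corollary 1, if $r_{\rm eff}+c_0^2\ge32\log(1/\varepsilon)$, then*
$$\mathbb P\Big(W_2^2(P_n,Q_n)\ge\frac{\varepsilon(T+L^2)}4\Big)\ge1-2\exp\Big(-\frac{n\varepsilon(r_{\rm eff}+c_0^2)}{256}\Big). \tag{6}$$

*(iii) The debiased Sinkhorn divergence with regularisation $\varepsilon_{\rm reg}$ differs from $W_2^2(P_n,Q_n)$ by at most $\varepsilon_{\rm reg}\log n$.*

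## 4 Method

### 4.1 Lower bound: iterating the optimal coupling

An optimal coupling moves the artifacts into $\mu$. They displace clean mass, which displaces more clean mass in turn. The first $j$ generations occupy a fraction $1-(1-\varepsilon)^j$ of $\mu$, so they compete in the definition of $D$ at that scale. Hardy's inequality bounds all these competitors at once.

**Proposition 1** (Lower bound for any reference; proof in Appendix A.1). *For all $\mu$, $\kappa$ and $\varepsilon\in(0,1)$, we have $\Psi(\varepsilon)\le9\,W_2^2(\mu,\nu)$.*

### 4.2 Upper bound: an obstacle decomposition

Joining the minimisers for $D(\varepsilon),D(2\varepsilon),\dots$ by the triangle inequality adds distances, whereas $\Psi$ adds their squares. This can lose a factor $\log(1/\varepsilon)$. To avoid the loss, we work in the Hilbert norm
$$\|\rho-\mu\|_{\dot H^{-1}(\mu)}=\sup\Big\{\int f\,d(\rho-\mu):\ f\in C^1(\mathbb R^d),\ \int\|\nabla f\|^2d\mu\le1\Big\}$$
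and decompose its square along a family of obstacle problems. An ABP estimate then bounds each piece by one value of the profile.

**Proposition 2** (The profile controls the Sobolev norm; proof in Appendix A.2). *Let $\Omega$ be an open ball, let $V$ be smooth and convex on $\mathbb R^d$, and let $\mu=e^{-V}\mathbf 1_\Omega\,dx$ be a probability measure. For every probability measure $\rho=h\mu$ with $h$ bounded,*
$$\|\rho-\mu\|^2_{\dot H^{-1}(\mu)}\le2\Big(D_\rho(1)+\int_0^1\frac{D_\rho(u)}{u^2}\,du\Big).$$

## 5 Examples

Table 1 evaluates the model of Corollary 1 at a fixed amplitude $c_0$, with $\sigma_1=1$ and $\ell=\lceil2\log_2(1/\varepsilon)\rceil$.

**Table 1.** Two-sided orders, derived in Appendix A.6. Constants may depend on $c_0$ and $\alpha$, but not on $d$, $N$ or $\varepsilon$.

| Spectrum | $r_{\rm eff}$ | $W_2^2(\mu,\nu)$ | $\mathrm{FAD}/W_2^2$ |
|---|---|---|---|
| Flat, $d=1$ | $1$ | $\varepsilon^2$ | $1$ |
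| Flat, $d=2$ | $2$ | $\varepsilon^2\log(1/\varepsilon)$ | $1/\log(1/\varepsilon)$ |
| Flat, $d\ge3$ | $d$ | $d\,\varepsilon^{1+2/d}$ | $\varepsilon^{1-2/d}$ |
| $\sigma_i^2=i^{-\alpha}$, $\alpha>1$, $d\ge2\ell$ | $\asymp1$ | $\varepsilon\log^{1-\alpha}(1/\varepsilon)$ | $\varepsilon\log^{\alpha-1}(1/\varepsilon)$ |
| $1$, then $N\ge2\ell$ copies of $1/N$ | $2$ | $\varepsilon$ | $\varepsilon$ |

The first three rows have Wolansky's exponents, now with the dependence on $d$. The second and last rows have the same effective rank but ratios of different orders.

Multi-mode artifacts can escape FAD entirely. Let $\kappa$ be uniform on the $2d$ points $\pm\sqrt d\,\sigma_i\mathbf v_i$. It has the mean and covariance of $\mu$, so $\mathrm{FAD}(\mu,\nu)=0$. Yet Theorem 2(ii) gives $W_2^2(\mu,\nu)\ge\varepsilon T/3$ once $r_{\rm eff}\ge2\lceil2\log_2(2d/\varepsilon)\rceil$.

## 6 Discussion

Both inequalities in (1) are strengthened. Formula (5) is two-sided, and shows that the quartic term in (1) is too large by a factor of order $1+\varepsilon c_0^2$. Inequality (6) replaces $T$ by $T+L^2$ and has exponentially small failure probability. It needs no amplitude condition when $r_{\rm eff}\ge32\log(1/\varepsilon)$.

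Two further assertions in [10, Theorem 1] need amendment, as one sees by letting $n\to\infty$. First, a flat spectrum does not give a ratio of $O(\varepsilon/d)$, because the ratio is always at least of order $\varepsilon$. The additive $O(\varepsilon)$ term in [10, Corollary 1] therefore cannot be dropped. Second, at fixed amplitude the OT response is not of order $\varepsilon T$ for every spectrum (Table 1). The central claim of [10], attenuation by a factor of order $\varepsilon$, is correct and sharp when $c_0$ is bounded and $r_{\rm eff}\ge8\log(1/\varepsilon)$.

## 7 Limitations and future work

The upper bound in Theorem 1 needs a hypothesis on $\mu$. For $\mu=\frac12(\delta_0+\delta_1)$ and $\kappa=\delta_0$, we have $W_2^2(\mu,\nu)=\varepsilon/2$ but $\Psi(\varepsilon)\le\varepsilon^2$. For strongly clustered embeddings, only the lower bound is therefore guaranteed. We have run no experiments on audio encoders.

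The constants are not optimised, and we do not evaluate the floor $\omega_n$. Theorem 3(iii) is informative only for small regularisation. Analogues of Theorem 1 for Sinkhorn divergences at every regularisation, and for $W_p$, are natural next questions.

## 8 Conclusion

For a log-concave reference, the trimming profile determines the Wasserstein cost of any contamination up to absolute constants. In the Gaussian rank-1 model, this gives the order of FAD's attenuation for every spectrum, amplitude and rate $\varepsilon\le1/2$.

## References

1. P. C. Álvarez-Esteban, E. del Barrio, J. A. Cuesta-Albertos and C. Matrán. Uniqueness and approximate computation of optimal incomplete transportation plans. *Ann. Inst. H. Poincaré Probab. Statist.*, 2011.
2. X. Cabré. Nondivergent elliptic equations on manifolds with nonnegative curvature. *Comm. Pure Appl. Math.*, 1997.
3. L. Caffarelli and R. McCann. Free boundaries in optimal transport and Monge–Ampère obstacle problems. *Ann. of Math.*, 2010.
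4. D. Bakry, I. Gentil and M. Ledoux. *Analysis and Geometry of Markov Diffusion Operators*. Springer, 2014.
5. G. De Philippis, A. Mészáros, F. Santambrogio and B. Velichkov. BV estimates in optimal transportation and applications. arXiv:1503.06389.
6. A. Figalli. The optimal partial transport problem. *Arch. Ration. Mech. Anal.*, 2010.
7. M. Gelbrich. On a formula for the $L^2$ Wasserstein metric between measures on Euclidean and Hilbert spaces. *Math. Nachr.*, 1990.
8. B. Gustafsson and M. Sakai. Properties of some balayage operators, with applications to quadrature domains and moving boundary problems. *Nonlinear Anal.*, 1994.
9. L. I. Hedberg and T. H. Wolff. Thin sets in nonlinear potential theory. *Ann. Inst. Fourier*, 1983.
10. W. Jeong. Optimal Transport Audio Distance with learned Riemannian ground metrics. arXiv:2605.05554, 2026.
11. I. C. Kim and Y.-H. Kim. The Stefan problem and free targets of optimal Brownian martingale transport. arXiv:2110.03831.
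12. K. Kilgour, M. Zuluaga, D. Roblek and M. Sharifi. Fréchet Audio Distance: a reference-free metric for evaluating music enhancement algorithms. *Interspeech*, 2019.
13. G. Loeper. Uniqueness of the solution to the Vlasov–Poisson system with bounded density. *J. Math. Pures Appl.*, 2006.
14. A. Mondino and D. Semola. Weak Laplacian bounds and minimal boundaries in non-smooth spaces with Ricci curvature lower bounds. arXiv preprint, 2021.
15. R. Peyre. Comparison between $W_2$ distance and $\dot H^{-1}$ norm, and localisation of Wasserstein distance. *ESAIM Control Optim. Calc. Var.*, 2018. arXiv:1104.4631.
16. M. Talagrand. Transportation cost for Gaussian and other product measures. *Geom. Funct. Anal.*, 1996.
17. Y. Wang and X. Zhang. Measure estimates, Harnack inequalities and Ricci lower bound. arXiv:1102.5567.
18. G. Wolansky. From optimal transportation to optimal teleportation. arXiv:1402.3990.

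## Appendix A: Proofs

We use the joint convexity of $W_2^2$ under mixtures without further comment. Put $w(s)=\min\{1,\varepsilon/s\}^2$ on $(0,1]$, so that $w\ge\varepsilon^2$. For $g\ge0$, Fubini's theorem gives
$$\varepsilon^2\Big(\int_0^1g+\int_\varepsilon^1\frac1{u^3}\int_0^ug(s)\,ds\,du\Big)=\frac12\int_0^1g\,(\varepsilon^2+w). \tag{7}$$
The right side lies between $\frac12\int_0^1 gw$ and $\int_0^1 gw$.

### A.1 Proof of Proposition 1

Let $W=W_2(\mu,\nu)$. Disintegrate an optimal coupling as $\nu(dy)\Gamma(y,dx)$, so that $\nu\Gamma=\mu$. Let $(Y_j)_{j\ge0}$ be the Markov chain with kernel $\Gamma$ and $Y_0\sim\kappa$, and set $p_j=\varepsilon(1-\varepsilon)^{j-1}$.

Iterating $\mu=\varepsilon\kappa\Gamma+(1-\varepsilon)\mu\Gamma$ gives the usual series for a chain with restarts:
$$\mu=\sum_{j\ge1}p_j\operatorname{Law}(Y_j),\qquad\nu=\sum_{j\ge1}p_j\operatorname{Law}(Y_{j-1}).$$
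With $a_j=(\mathbb E\|Y_j-Y_{j-1}\|^2)^{1/2}$, the second identity gives $W^2=\sum_jp_ja_j^2$. Put $A_0=0$ and $A_j=a_1+\dots+a_j$. Then $\mathbb E\|Y_j-Y_0\|^2\le A_j^2$.

Let $u_j=1-(1-\varepsilon)^j$. Define $j(s)=j$ on $(u_{j-1},u_j]$, an interval of length $p_j$. The probability measure $\rho_u=u^{-1}\int_0^u\operatorname{Law}(Y_{j(s)})\,ds$ satisfies $u\rho_u\le\mu$. Hence $D(u)\le u^{-1}\int_0^uA_{j(s)}^2ds$, and (7) yields
$$\Psi(\varepsilon)\le\int_0^1A_{j(s)}^2\,w(s)\,ds.$$

Set $x(s)=s/(1-s)$ and $x_j=x(u_j)$, so that $x_j-x_{j-1}=\varepsilon(1-\varepsilon)^{-j}$. Let $B$ be the piecewise linear function with $B(x_j)=A_j$. Since $B(0)=0$ and $ds/s^2=dx/x^2$, Hardy's inequality gives
$$\int_0^1\frac{B(x(s))^2}{s^2}\,ds=\int_0^\infty\frac{B(x)^2}{x^2}\,dx\le4\int_0^\infty B'(x)^2dx=\frac{4(1-\varepsilon)W^2}{\varepsilon^2}.$$
Finally, $A_{j(s)}\le B(x(s))+a_{j(s)}$. Apply Minkowski's inequality, using $w\le\varepsilon^2/s^2$ on the first term and $w\le1$ on the second. This gives $\sqrt{\Psi(\varepsilon)}\le2W+W$. $\square$

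### A.2 Proof of Proposition 2

On $H^1=H^1(\Omega)$, write $\mathcal E(f,g)=\int\nabla f\cdot\nabla g\,d\mu$ and $\mathcal E(f)=\mathcal E(f,f)$. Call $f\in H^1$ a *subsolution* if $\mathcal E(f,\eta)\le\int\eta\,d\mu$ for every nonnegative $\eta\in H^1$.

**Lemma 1.** *Let $f$ be a subsolution and $t>0$. Then*
$$\int f\,d(\rho-\mu)\le\frac{D_\rho(1)}{2t}+\frac{e^t-1}2\,\mathcal E(f). \tag{8}$$
*If also $f\ge0$, then for all $u\in(0,1]$,*
$$\int f\,d\rho\le\frac{D_\rho(u)}{2t}+\frac{e^t+1}{2u}\int f\,d\mu. \tag{9}$$

*Proof. Smoothing.* Let $(\mathsf P_\tau)$ be the symmetric Markov semigroup of $\mathcal E$. Its generator is $\Delta-\nabla V\cdot\nabla$ with Neumann boundary conditions. For $\eta\ge0$,
$$\mathcal E(\mathsf P_\tau f,\eta)=\mathcal E(f,\mathsf P_\tau\eta)\le\int\eta\,d\mu,$$
so $\mathsf P_\tau f$ is a subsolution. It is smooth on $\overline\Omega$ by elliptic regularity, is nonnegative if $f$ is, and tends to $f$ in $H^1$ as $\tau\downarrow0$. Since $h$ is bounded, (8) and (9) pass to this limit. We may therefore assume
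$$f\in C^2(\overline\Omega),\qquad\partial_{\mathbf n}f=0\ \text{ on }\partial\Omega,\qquad-\Delta f+\nabla V\cdot\nabla f\le1.$$

*Contact points.* For $x\in\Omega$ and $s>0$, define
$$f_s(x)=\max_{y\in\overline\Omega}\Big\{f(y)-\frac{\|x-y\|^2}{2s}\Big\}.$$
At a boundary point $y$, the outward normal derivative of the expression in braces is $-(y-x)\cdot\mathbf n/s<0$. Every maximiser $y$ is therefore interior. It satisfies $x=\Phi_s(y):=y-s\nabla f(y)$ and belongs to
$$C_s=\{y\in\Omega:\ \Phi_s(y)\in\Omega,\ I-s\nabla^2f(y)\succeq0\}.$$
On $C_s$ we have $0\le\det\nabla\Phi_s\le e^{-s\Delta f}$. Convexity gives $V\circ\Phi_s\ge V-s\nabla V\cdot\nabla f$. Thus
$$e^{-V\circ\Phi_s}\det\nabla\Phi_s\le e^se^{-V}\quad\text{on }C_s.$$

*Integration.* The function $(s,x)\mapsto f_s(x)$ is locally Lipschitz, and $f_s\to f$ as $s\downarrow0$. Wherever the derivative in $s$ exists, it equals $\|x-y\|^2/(2s^2)=\frac12\|\nabla f(y)\|^2$ for any maximiser $y$. For almost every $s$, the area formula now gives
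$$\int\partial_sf_s\,d\mu\le\frac12\int_{C_s}\|\nabla f\|^2\,e^{-V\circ\Phi_s}\det\nabla\Phi_s\,dy\le\frac{e^s}2\,\mathcal E(f).$$
Integrating in $s$,
$$\int f_t\,d\mu\le\int f\,d\mu+\frac{e^t-1}2\,\mathcal E(f). \tag{10}$$

For any probability measure $\rho'$ on $\Omega$, integrate $f(y)\le f_t(x)+\|x-y\|^2/(2t)$ against an optimal coupling of $\rho'$ and $\rho$:
$$\int f\,d\rho\le\int f_t\,d\rho'+\frac{W_2^2(\rho',\rho)}{2t}.$$
Taking $\rho'=\mu$ and using (10) proves (8).

If $f\ge0$, take $\rho'$ to attain $D_\rho(u)$. Then $f_t\ge0$, so $\int f_t\,d\rho'\le u^{-1}\int f_t\,d\mu$. Testing the subsolution inequality with $\eta=f$ gives $\mathcal E(f)\le\int f\,d\mu$. Now (10) proves (9). $\square$

*Step 1: the obstacle problems.* For $b>1$, set
$$\Lambda(b)=\max_{0\le\phi\in H^1}\Big\{2\int(h-b)\phi\,d\mu-\mathcal E(\phi)\Big\}.$$
With $\bar\phi=\int\phi\,d\mu\ge0$, we have $\int(h-b)\phi\,d\mu=\int(h-1)(\phi-\bar\phi)\,d\mu-(b-1)\bar\phi$. By the Poincaré inequality on $\Omega$, the continuous concave objective tends to $-\infty$ as $\|\phi\|_{H^1}\to\infty$ with $\phi\ge0$. A maximiser $\phi_b$ therefore exists. It satisfies
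$$\mathcal E(\phi_b,\eta)\ge\int(h-b)\eta\,d\mu\qquad\text{whenever }\eta\in H^1,\ \phi_b+\eta\ge0. \tag{11}$$
Taking $\eta=\pm\phi_b$ gives
$$\Lambda(b)=\mathcal E(\phi_b)=\int(h-b)\phi_b\,d\mu. \tag{12}$$
The function $\Lambda$ is convex, has subgradient $-2\int\phi_b\,d\mu$ at $b$, and vanishes for $b>\|h\|_\infty$. Hence
$$\Lambda(2)=2\int_2^\infty\!\int\phi_b\,d\mu\,db. \tag{13}$$

*Step 2: difference quotients are nonnegative subsolutions.* Fix $1<a<b$ and put $p=(\phi_a-\phi_b)/(b-a)$.

Let $\eta=(\phi_b-\phi_a)_+$. Apply (11) at $a$ with $\eta$, and at $b$ with $-\eta$. Adding gives $\mathcal E(\eta)\le-(b-a)\int\eta\,d\mu$. So $\eta=0$, which means $p\ge0$.

Next take any nonnegative $\eta\in H^1$, and set $\eta_\delta=\min\{\delta\eta,p\}$ for $\delta>0$. Apply (11) at $a$ with $-(b-a)\eta_\delta$, and at $b$ with $(b-a)\eta_\delta$. Adding gives $\mathcal E(p,\eta_\delta)\le\int\eta_\delta\,d\mu$. Consequently,
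$$\delta\int_{\{\delta\eta<p\}}\nabla p\cdot\nabla\eta\,d\mu\le\mathcal E(p,\eta_\delta)\le\delta\int\eta\,d\mu.$$
Divide by $\delta$ and let $\delta\downarrow0$. Since $\nabla p=0$ almost everywhere on $\{p=0\}$, this shows that $p$ is a subsolution.

*Step 3: each piece is bounded by the profile.* Apply (11) at $a$ with $\eta=\phi_b$, and subtract (12). This gives $\int\phi_b\,d\mu\le\mathcal E(\phi_b,p)$. Also $\mathcal E(\phi_a,p)-\mathcal E(\phi_b,p)=(b-a)\mathcal E(p)\ge0$. Applying (11) at $a$ with $\eta=-(b-a)p$ completes the chain
$$\int\phi_b\,d\mu\le\mathcal E(\phi_b,p)\le\mathcal E(\phi_a,p)\le\int p\,d\rho-a\int p\,d\mu.$$
For $a\ge2$, inequality (9) with $u=2/a$ and $t=\log3$ bounds the right side by $D_\rho(2/a)/(2\log3)$. Let $a\uparrow b$. Since $D_\rho$ is monotone, we obtain $\int\phi_b\,d\mu\le D_\rho(2/b)/(2\log3)$ for all but countably many $b>2$. By (13),
$$\Lambda(2)\le\frac2{\log3}\int_0^1\frac{D_\rho(u)}{u^2}\,du. \tag{14}$$

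*Step 4: the remainder.* By the Lax–Milgram theorem there is $f\in H^1$ with $\mathcal E(f,\eta)=\int(h-1)\eta\,d\mu$ for all $\eta\in H^1$. Cauchy–Schwarz gives $\|\rho-\mu\|^2_{\dot H^{-1}(\mu)}\le\mathcal E(f)$.

By (11), the function $g=f-\phi_2$ is a subsolution. Inequality (8) with $t=\log2$ gives
$$2\mathcal E(f,g)-\mathcal E(g)=2\int g\,d(\rho-\mu)-\mathcal E(g)\le\frac{D_\rho(1)}{\log2}.$$
Therefore
$$\mathcal E(f)=\mathcal E(\phi_2)+2\mathcal E(f,g)-\mathcal E(g)\le\Lambda(2)+\frac{D_\rho(1)}{\log2}.$$
Both $2/\log3$ and $1/\log2$ are less than $2$, so (14) finishes the proof. $\square$

### A.3 Proof of Theorem 1

The lower bound is Proposition 1. For the upper bound we use Peyre's inequality [15, Theorem 1 of the arXiv version]: any two probability measures satisfy $W_2(\mu,\nu')\le2\|\nu'-\mu\|_{\dot H^{-1}(\mu)}$.

First let $\mu$ be as in Proposition 2. Let $\rho$ attain $D(\varepsilon)$, and put $\nu'=(1-\varepsilon)\mu+\varepsilon\rho$. By (3),
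$$W_2^2(\nu',\nu)\le\varepsilon D(\varepsilon)\le\Psi(\varepsilon).$$
The density of $\rho$ with respect to $\mu$ is at most $1/\varepsilon$, so $D_\rho(u)=0$ for $u\le\varepsilon$. For $u\ge\varepsilon$, the triangle inequality gives $D_\rho(u)\le(\sqrt{D(\varepsilon)}+\sqrt{D(u)})^2\le4D(u)$. Peyre's inequality and Proposition 2 yield
$$W_2^2(\mu,\nu')\le4\varepsilon^2\|\rho-\mu\|^2_{\dot H^{-1}(\mu)}\le32\,\Psi(\varepsilon).$$
Hence $W_2^2(\mu,\nu)\le(1+\sqrt{32})^2\,\Psi(\varepsilon)\le45\,\Psi(\varepsilon)$.

A general log-concave $\mu$ is a $W_2$-limit of such measures. Indeed, convolution with a small Gaussian gives a smooth positive log-concave density, which we then condition on a large ball. The distance $W_2(\mu,\nu)$ is continuous under this approximation, so it remains to check that $\Psi$ is.

Let $(X,X')$ be an optimal coupling of two references $\mu,\mu'$, and let $\rho=h\mu$ be a probability measure with $h\le1/u$. Reweighting the coupling by $h(X)$ couples $\rho$ to some $\rho'\le\mu'/u$ at cost at most $W_2^2(\mu,\mu')/u$. By symmetry, changing the reference changes $\sqrt{D(u)}$ by at most $u^{-1/2}W_2(\mu,\mu')$. The profiles therefore converge uniformly on $[\varepsilon,1]$. $\square$

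### A.4 Proofs of Theorem 2 and Corollary 1

*Part (i).* Let $Z(x)=\|x-o\|^2$ have distribution function $F$ and quantile function $q$ under $\mu$. Then $D(u)=u^{-1}\int_0^uq$. By Theorem 1 and (7),
$$W_2^2(\mu,\nu)\asymp\int_0^1qw=\int_0^\infty\!\int_{F(z)}^1w(s)\,ds\,dz.$$
The inner integral equals $\varepsilon^2(1-F)/F$ if $F\ge\varepsilon$, and $2\varepsilon-F-\varepsilon^2$ otherwise. Thus
$$W_2^2(\mu,\nu)\asymp\varepsilon\int_0^\infty(1-F(z))\min\{1,\varepsilon/F(z)\}\,dz. \tag{15}$$

We need a standard consequence of Gaussian hypercontractivity [4]. A nonzero centred polynomial $Y$ of degree at most two in Gaussian variables satisfies $\|Y\|_4\le3\|Y\|_2$. Hölder's inequality then gives $\mathbb EY_+=\frac12\|Y\|_1\ge\|Y\|_2/18$. By Cauchy–Schwarz,
$$\mathbb P(Y>0)\ge1/324. \tag{16}$$

We estimate $F$ by exponential tilting. The probability measure $\mu_\lambda\propto e^{-Z/(2\lambda)}\mu$ is Gaussian, with independent coordinates of means $\sigma_i^2o_i/(\lambda+\sigma_i^2)$ and variances $\lambda\sigma_i^2/(\lambda+\sigma_i^2)$. It follows that $\int Z\,d\mu_\lambda=R(\lambda)$ and $\mathrm{KL}(\mu_\lambda\|\mu)=K(\lambda)$. Hence
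$$\frac{d\mu}{d\mu_\lambda}=\exp\Big(-K(\lambda)+\frac{Z-R(\lambda)}{2\lambda}\Big).$$
By (16) and Markov's inequality, the event $\{R(\lambda)<Z\le648R(\lambda)\}$ has $\mu_\lambda$-probability at least $1/648$. Integrating the density over $\{Z\le R(\lambda)\}$, and over this event, gives
$$F(R(\lambda))\le e^{-K(\lambda)},\qquad F(648R(\lambda))\ge e^{-K(\lambda)}/648. \tag{17}$$

Let $R_\infty=T+\|o\|^2=\int Z\,d\mu$. For $z<R_\infty$, (16) gives $1-F(z)\ge1/324$. Substituting $z=R(\lambda)$ in (15) and using (17) proves the lower bound in (4).

For the upper bound, substitute $z=648R(\lambda)$ on the range $z<648R_\infty$ and use (17). On the remaining range $F\ge1/2$, so its contribution to (15) is at most $2\varepsilon^2R_\infty$. Since $K\ge0$, this is at most twice the right side of (4).

*Part (ii).* We may assume $\ell<d$. Let $A$ be an affine subspace of dimension at most $k$. By Cauchy interlacing, the $j$-th largest eigenvalue of $\Sigma$ compressed to the normal space of $A$ is at least $\sigma_{j+k}^2$, for $j\le d-k$. The Gaussian integral therefore gives
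$$\int e^{-\operatorname{dist}(x,A)^2/(2\lambda)}d\mu(x)\le\prod_{i>k}(1+\sigma_i^2/\lambda)^{-1/2}.$$
Let $S$ be the union of the $M$ subspaces, and let $\rho$ attain $D(\varepsilon)$. Jensen's inequality and $\rho\le\mu/\varepsilon$ give
$$D(\varepsilon)\ge\int\operatorname{dist}(x,S)^2d\rho\ge-2\lambda\log\int e^{-\operatorname{dist}(x,S)^2/(2\lambda)}d\rho\ge\lambda\Big[\sum_{i>k}\log\Big(1+\frac{\sigma_i^2}\lambda\Big)-2\log\frac M\varepsilon\Big].$$
Take $\lambda=\sigma_\ell^2$. The terms with $k<i\le\ell$ sum to at least $(\ell-k)\log2\ge2\log(M/\varepsilon)$. For $i>\ell$, use $\log(1+x)\ge x\log2$ on $[0,1]$. The first claim now follows from (2).

If $r_{\rm eff}\ge2\ell$, then $\sum_{i>\ell}\sigma_i^2\ge T-\ell\sigma_1^2\ge T/2$, which gives the second claim.

*Part (iii).* The left inequality is contained in (2). Talagrand's inequality [16] states that $W_2^2(\rho,\mu)\le2\sigma_1^2\,\mathrm{KL}(\rho\|\mu)$. If $\varepsilon\rho\le\mu$, the entropy is at most $\log(1/\varepsilon)$. Thus $\sqrt{D(\varepsilon)}\ge W_2(\mu,\kappa)-\sigma_1\sqrt{2\log(1/\varepsilon)}$, and (2) gives the right inequality. $\square$

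*Proof of Corollary 1.* We start from the moment computation in [10]. The mixture has mean $\varepsilon o$ and covariance $(1-\varepsilon)(\Sigma+\varepsilon oo^\top)$, where $o=c_0\sigma_1\mathbf v_1$. This covariance commutes with $\Sigma$. With $z=(1-\varepsilon)(1+\varepsilon c_0^2)$,
$$\mathrm{FAD}/\sigma_1^2=\varepsilon^2c_0^2+(1-\sqrt z)^2+(1-\sqrt{1-\varepsilon})^2(r_{\rm eff}-1). \tag{18}$$
Since $z-1=\varepsilon((1-\varepsilon)c_0^2-1)$ and $(1+\sqrt z)^2\asymp1+\varepsilon c_0^2$,
$$\frac{\mathrm{FAD}}{\varepsilon^2\sigma_1^2}\asymp c_0^2+\frac{((1-\varepsilon)c_0^2-1)^2}{1+\varepsilon c_0^2}+(r_{\rm eff}-1).$$
For $c_0\le2$, the first two terms have sum $\asymp1$, because the second is at least $1/5$ when $c_0^2\le1/2$. For $c_0\ge2$, the second term is $\asymp c_0^4/(1+\varepsilon c_0^2)$, and this quantity is at least $c_0^2$. This proves (5).

Next, $W_2^2(\mu,\kappa)=\sigma_1^2(r_{\rm eff}+c_0^2)$. By Theorem 2(iii), $W_2^2(\mu,\nu)$ is at most $\varepsilon$ times this value, and at least $\varepsilon/4$ times it when $r_{\rm eff}+c_0^2\ge8\log(1/\varepsilon)$. Also,
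$$r_{\rm eff}+\frac{c_0^4}{1+\varepsilon c_0^2}\ge\max\{1,\ r_{\rm eff}+c_0^2-1\}\ge\frac{r_{\rm eff}+c_0^2}2.$$
These facts give the bounds on the ratio.

Finally, fix $\varepsilon$ and $c_0$ and let $r_{\rm eff}\to\infty$. Theorem 2(iii) gives $W_2^2(\mu,\nu)/T\to\varepsilon$, while (18) gives $\mathrm{FAD}/T\to(1-\sqrt{1-\varepsilon})^2$. $\square$

### A.5 Proof of Theorem 3

*Part (i).* The samples are independent, with $\mathbb EP_n=\mu$ and $\mathbb EQ_n=\nu$. Jensen's inequality gives $\overline W_n^{\,2}\ge\mathbb EW_2^2(P_n,\nu)\ge W^2$. The triangle inequality then gives $\omega_n\le\overline W_n+W\le2\overline W_n$. This proves the lower bound.

For the upper bound, passing through $\mu$ and $\nu$ gives
$$\overline W_n\le\omega_n+W+\sqrt{1-\varepsilon}\;\omega_{n-m}.$$
Let $P_{n-m}$ be the empirical measure of the first $n-m$ reference points. The conditional mean of $P_n$ given those points is $\varepsilon\mu+(1-\varepsilon)P_{n-m}$. Apply Proposition 1 and (3) with rate $1-\varepsilon$ and contaminant $P_{n-m}$, and then Jensen's inequality:
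$$(1-\varepsilon)^2\omega_{n-m}^2\le9\,\mathbb EW_2^2\big(\mu,\varepsilon\mu+(1-\varepsilon)P_{n-m}\big)\le9\omega_n^2.$$
Since $\varepsilon\le1/2$, we get $\sqrt{1-\varepsilon}\,\omega_{n-m}\le\sqrt{18}\,\omega_n\le5\omega_n$. The statement for log-concave $\mu$ follows from Theorem 1.

*Part (ii).* Write each random point as $\Sigma^{1/2}\xi$ with $\xi$ standard Gaussian. By the triangle inequality, $U=W_2(P_n,Q_n)$ is a Lipschitz function of all the $\xi$'s, with constant $\beta=\sigma_1\sqrt{2/n}$. Gaussian concentration and the Gaussian Poincaré inequality [4] give
$$\mathbb P(|U-\mathbb EU|>s)\le2e^{-s^2/(2\beta^2)},\qquad0\le\overline W_n-\mathbb EU\le\sqrt{\operatorname{Var}U}\le\beta.$$
The deviation bound follows, since $\beta+\beta\sqrt{2\log(2/\delta)}\le4\sigma_1\sqrt{\log(2/\delta)/n}$.

Under the hypothesis of (6), Theorem 2(iii) gives $\overline W_n\ge W\ge\frac34\sqrt{\varepsilon(T+L^2)}$. Choose $\delta$ so that $\log(2/\delta)=n\varepsilon(r_{\rm eff}+c_0^2)/256$. If $\delta\ge1$, there is nothing to prove. Otherwise the deviation is at most $\frac14\sqrt{\varepsilon(T+L^2)}$ with probability at least $1-\delta$, which proves (6).

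*Part (iii).* The divergence is $\mathrm{OT}(P_n,Q_n)-\frac12\mathrm{OT}(P_n,P_n)-\frac12\mathrm{OT}(Q_n,Q_n)$, where
$$\mathrm{OT}(P,Q)=\min_{\gamma}\Big\{\int\|x-y\|^2d\gamma+\varepsilon_{\rm reg}\,\mathrm{KL}(\gamma\|P\otimes Q)\Big\}$$
and $\gamma$ ranges over couplings. If $P$ has at most $n$ atoms, the mutual information $\mathrm{KL}(\gamma\|P\otimes Q)$ lies in $[0,\log n]$. Each of the three OT values therefore exceeds the corresponding $W_2^2$ by an amount in $[0,\varepsilon_{\rm reg}\log n]$. $\square$

### A.6 Derivation of Table 1

Constants here may depend on $c_0$ and $\alpha$. By (5), $\mathrm{FAD}\asymp\varepsilon^2T$ in every row, so it suffices to estimate $W_2^2(\mu,\nu)$.

*Flat spectrum.* With $\theta=\lambda/(1+\lambda)\in(0,1)$,
$$R=d\,\theta+c_0^2\theta^2,\qquad K=\tfrac d2\big(\log\tfrac1\theta-1+\theta\big)+\tfrac12c_0^2(1-\theta)^2.$$
Thus $\partial_\theta R\asymp d$, and $(e\theta)^{-d/2}\le e^K\le e^{c_0^2/2}\theta^{-d/2}$. Insert these bounds into (4), rescaling $\theta$ by $e$ for the lower bound:
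$$W_2^2(\mu,\nu)\asymp\varepsilon d\int_0^1\min\{1,\varepsilon\theta^{-d/2}\}\,\mathrm d\theta.$$
The integral equals $2\varepsilon-\varepsilon^2$ for $d=1$ and $\varepsilon(1+\log(1/\varepsilon))$ for $d=2$. For $d\ge3$ it lies in $[\varepsilon^{2/d},3\varepsilon^{2/d}]$.

*Power law.* Theorem 2(ii) with $M=1$ and $k=0$ gives the lower bound, since $\sum_{\ell<i\le2\ell}i^{-\alpha}\gtrsim\ell^{1-\alpha}$.

For the upper bound, let $A=\frac12\int_0^\infty\log(1+x^{-\alpha})\,dx<\infty$. For $s\ge1$,
$$R(s^{-\alpha})\le\sum_i\min\{s^{-\alpha},i^{-\alpha}\}+c_0^2s^{-\alpha}\lesssim s^{1-\alpha},\qquad K(s^{-\alpha})\le As+c_0^2/2.$$
Take $s=\max\{1,\log(1/\varepsilon)/(2A)\}$ and split (4) at $\lambda=s^{-\alpha}$. Since $K$ is decreasing and $R_\infty\lesssim1$,
$$W_2^2(\mu,\nu)\lesssim\varepsilon\big(s^{1-\alpha}+\sqrt\varepsilon\big)\lesssim\varepsilon\log^{1-\alpha}(1/\varepsilon).$$

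*Last row.* Here $T=2$ and $\sum_{i>\ell}\sigma_i^2\ge1/2$. Theorem 2(ii) and (2) give $W_2^2(\mu,\nu)\asymp\varepsilon$. $\square$
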